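# The $k$ best tours of the random Euclidean traveling salesman problem and the stability of the optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Traveling Salesman Problem (TSP) on $n$ independent uniform points in a cube of volume $n$, where the dimension $d\ge2$ is fixed and $n$ is large. For $1/n\le t\le n$, we show that the logarithm of the number of tours within $t$ of the optimum has order $\sqrt{nt}$, in expectation and in probability. Hence the $k$th best tour exceeds the optimum by order $(\log k)^2/n$ in probability, for $2\le k\le\exp(cn)$.

We then determine what the $k$-best stability analysis of Libura, van der Poort, Sierksma and van der Veen yields on these instances, in probability and up to constant factors. It gives $(\log k)^2$ exact tolerances when $2\le k\le\exp(\sqrt n)$, and it gives all tolerances when $\log k$ reaches order $n^{(d+1)/(2d)}$. The $l_\infty$ stability radius has order $1/n$, and their lower and upper bounds for it meet when $\log k$ reaches order $\sqrt n$. We also show that, at low temperature $T$, the Gibbs distribution on tours has expected entropy of order $nT$ and expected excess length of order $nT^2$. The main tool is an isolation theorem for random positions of the cities.

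## 1. Introduction

Two classical quantities measure the robustness of an optimal tour. The *tolerance* of an edge is the largest change of its length under which the tour stays optimal. The *stability radius* is the corresponding quantity when all lengths may change at once; see the survey of Sotskov et al. [16].

Libura et al. [13] asked how much of this information is contained in a list of the $k$ best tours. They showed that the list gives some tolerances exactly, and gives bounds for the other tolerances and for the radius. In their experiments the returns diminished quickly as $k$ grew. The upper bound on the radius settled early, while the lower bound hardly moved. They also showed that, in the worst case, almost all tours must be listed before every tolerance is obtained. The performance of their method on a typical instance depends on how many tours lie within a given distance of the optimal length.

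Earlier work approaches this question from several sides. Böckenhauer et al. [5] prove worst-case hardness results for reoptimization with many given solutions. For *independent* random costs, the isolation lemma of Mulmuley et al. [14] and its continuous form by Beier and Vöcking [4] bound the gap between the two best solutions. Röglin and Teng [15] treat gaps to later solutions, and Friedlander [10] bounds the stability radius under Gaussian noise. These results do not apply to random points, where $\binom n2$ lengths are functions of only $dn$ coordinates.

For random points, the asymptotic optimal length goes back to Beardwood et al. [3]. Chatterjee and Ray [6] prove that the tours within a constant of the optimum, in our scaling, can be covered by a tight number of Hamming balls of radius $\varepsilon n$. They do not count these tours. Aldous and Percus [1] study near-optimal tours numerically. They also report an older suggestion from physics: at temperature $T$, the excess length per city should scale as $T^2$, and the fraction of edges in which two sampled tours differ should scale as $T$. To our knowledge, even the order of the gap between the two best Euclidean tours had not been established.

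In this paper we determine, for uniform random points, the order of the logarithm of the number of near-optimal tours. The result covers all scales from the first gap to a constant fraction of the tour length (Theorem 6). Along the way we prove both temperature exponents for the Euclidean model (Theorem 5). Sections 5 and 6 give the consequences for tolerances and for the stability radius.

The proofs rest on an isolation theorem (Section 3). As in [4, 14], we freeze all random data but one item, here the position of a city. Englert et al. [8] also use the randomness of positions, to bound the gain of a 2-exchange. The difficulty is that the difference of two tour lengths may barely respond when a city moves. We show that one can almost always find a nearby city to which it does respond.

Three further ideas have precedents. Exchanges are used to exclude long edges in, for instance, [7]. Local configurations that force the behavior of an optimal tour are used by Frieze and Pegden [11]. Our lower bound is a rigorous instance of the two-level picture of glasses [2].

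## 2. Definitions and basic results

Fix $d\ge2$ and let $Q=[0,n^{1/d}]^d$. The *cities* are $n$ labelled, independent, uniform points of $Q$. We use the same letter for a city and its position, and the edge $xy$ has Euclidean length $|xy|$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Throughout, $n$ is sufficiently large in terms of $d$.

A *tour* $H$ is the edge set of a Hamiltonian cycle. Its length is $L(H)$, and $H[w]$ is the pair of neighbors of $w$. The symmetric difference of two tours is written $H\otimes H'$.

If $H[w]\ne H'[w]$, then $L(H)-L(H')$ is a nonconstant analytic function of $w$ away from the other cities. So almost surely all tours have different lengths, and we number them $H_{(1)},H_{(2)},\dots$ by increasing length. Put
$$\Delta(H)=L(H)-L(H_{(1)}),\qquad L_k=\Delta(H_{(k)}),\qquad N(t)=|\{H:\Delta(H)\le t\}|.$$

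Stability refers to arbitrary changes of the edge lengths, which need not remain Euclidean. By Libura [12], each edge $e$ has one finite tolerance, upper if $e\in H_{(1)}$ and lower otherwise. It equals
$$\tau(e)=\min\{\Delta(H):e\in H\otimes H_{(1)}\}.\tag{1}$$
Let $M(t)$ be the number of edges with $\tau(e)\le t$. Corollary 3 of [13] gives $\tau(e)$ exactly when $e$ lies in some but not all of the $k$ best tours. It thus gives $m_k=M(L_k)$ tolerances, and it first gives all of them at $k^*=N(\max_e\tau(e))$.

By [13, Theorem 17], the $l_\infty$ stability radius with respect to all edges is
$$r=\min_{H\ne H_{(1)}}\frac{\Delta(H)}{|H\otimes H_{(1)}|}.\tag{2}$$
Let $r_k^+$ be the same minimum over $H_{(2)},\dots,H_{(k)}$, and let $r_k^-=\min\{r_k^+,L_k/(2n)\}$. Theorem 18 of [13] states that $r_k^-\le r\le r_k^+$.

**Example.** Suppose that $H_{(1)}$ contains the path $g,v,v',g'$. *Swapping* $v$ and $v'$ costs $\lambda=|gv'|+|vg'|-|gv|-|v'g'|$. Then $L_2\le\lambda$ and $r\le\lambda/4$, and four edges have tolerance at most $\lambda$. □

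For a random variable $A$ and a number $a$, we write $A\asymp_P a$ if for every $\delta>0$ there is a $K$ such that $\mathbb P(a/K\le A\le Ka)\ge1-\delta$ for all large $n$. This is required uniformly over the stated range of $k$ or $t$.

The unit cubes of the integer lattice that lie in $Q$ are called *cells*. We use three standard facts.

* **(P1)** $L(H_{(1)})\le Cn$ for all positions of the cities (Few [9]).
* **(P2)** For $F\ge0$, the expected sum of $F$ over all $j$-tuples of distinct cities is at most $\int_{Q^j}F$.
* **(P3)** Omit at most 15 cities with prescribed labels. Fix a property of the contents of a cell that has positive probability for a Poisson process. Then, among any $m\le n/2$ given cells, at least $cm$ have the property, except with probability $C\exp(-cm)$. The constants also depend on the property.

For (P3), view the remaining cities as a Poisson process conditioned on its total number of points. The conditioning event has probability at least $c/\sqrt n$. The number of points outside the given cells takes each value with probability at most $C/\sqrt n$. So conditioning increases the probability of an event in these cells by at most a constant factor, and Chernoff's bound applies.

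Let $\nu(u,x)$ be the unit vector from $u$ towards $x$. The *detour* through $u$ is
$$D(x,u,y)=|xu|+|uy|-|xy|.$$

**Lemma 1.** *Let $R\ge1$. The following assertions hold.*

1. *$|\nu(u,x)+\nu(u,y)|^2\le4D(x,u,y)/\min\{|ux|,|uy|\}$.*
2. *Let $x,u,y$ lie within $\omega$ of a line, with projections in this order and at least $\rho$ apart. Then $D(x,u,y)\le4\omega^2/\rho$.*
3. *Let $0<|uv|\le2R$ and $j\in\{0,\frac12\}$. The integral of $|uy|^{-j}$ over $\{y:|uy|\le2R,\ D(y,u,v)\le\xi\}$ is at most $CR^d\sqrt{\xi/|uv|}$.*
4. *Let $\Phi(x)$ be a sum of at most four terms $\pm|x-y_i|$, let $B$ be a ball of radius $R$, and let $f\ge0$. Then*
$$\int_{B\cap\{|\nabla\Phi|\ge\delta\}}f(\Phi(x))\,dx\le\frac{CR^{d-1}}{\delta}\int_{\mathbb R}f.$$

**Proof.** (1) The left side equals $((|ux|+|uy|)^2-|xy|^2)/(|ux||uy|)$. The numerator is at most $2D(x,u,y)(|ux|+|uy|)$.

(2) Each of $|xu|$ and $|uy|$ exceeds the length of its projection by at most $(2\omega)^2/(2\rho)$.

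(3) Put $\rho=|uy|$ and note that $\min\{\rho,|uv|\}\ge\rho|uv|/(2R)$. By part 1, the admissible directions $\nu(u,y)$ have measure at most $C\sqrt{R\xi/(\rho|uv|)}$. Now integrate in polar coordinates.

(4) Where $|\nabla\Phi|\ge\delta$, some partial derivative has modulus at least $\delta/\sqrt d$. Consider a line $x(s)$ parallel to that coordinate axis. The product of $\varphi-\sum_i\pm|x(s)-y_i|$ over all choices of signs is a polynomial, monic in $\varphi$ and of degree at most 16 in $s$. So, apart from finitely many values, $\Phi$ takes each value at most 16 times on the line. Hence $\int f(\Phi)\,|d\Phi/ds|\,ds\le16\int f$. Integrate over the lines meeting $B$ and sum over the axes. □

Orient a tour, and let $u^-$ and $u^+$ be the predecessor and successor of $u$. A *move* is a 2-exchange or the reinsertion of one city into another edge. Its *gain* is the decrease in length. For an edge $x\to y$ and a city $u\notin\{x,y\}$, we have the following gains:
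$$\begin{aligned}
&D(u^-,u,u^+)-D(x,u,y)&&\text{for reinserting $u$ into $xy$},\\
&D(y,u,u^+)-D(x,u,y)&&\text{for replacing $xy,\ uu^+$ by $xu,\ yu^+$},\\
&D(x,u,u^-)-D(x,u,y)&&\text{for replacing $xy,\ u^-u$ by $xu^-,\ yu$}.
\end{aligned}\tag{3}$$
An exchange of two adjacent edges leaves the tour unchanged, and the formulas then give zero.

An *$h$-screen* is a set of three cities with mutual distances in $[h,1.1h]$, each at distance at least $100h$ from all other cities. It *blocks* the edge $xy$ if it contains neither $x$ nor $y$, and $D(x,u,y)\le10^{-5}h$ for each of its cities $u$. The next lemma shows that a tour with such an edge can be improved.

**Lemma 2.** *If a tour contains an edge $xy$ blocked by an $h$-screen, then some 2-exchange has gain larger than $10^{-5}h$. Every edge it removes, other than $xy$, has an end in the screen. Afterwards $y$ is adjacent to $x$ or to a city of the screen.*

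**Proof.** Orient the tour so that $x\to y$. We are done if the third move in (3) gains more than $10^{-5}h$ for some $u$ in the screen. Otherwise $D(x,u,u^-)\le2\cdot10^{-5}h$ for all three cities $u$, and Lemma 1(1) gives $|\nu(u,x)+\nu(u,u^-)|<0.009$. The three vectors $\nu(u,x)$ are within $0.022$ of each other. So the three vectors $\nu(u,u^-)$ are within $0.04$ of each other.

The angles of the screen lie between $50^\circ$ and $70^\circ$, so at most one of its cities has its predecessor in the screen. Take two others, $u$ and $v$, and put $m=\min\{|uu^-|,|vv^-|\}\ge100h$. Then
$$|u^-v^-|\le|uv|+\big||uu^-|-|vv^-|\big|+0.04m.$$
Replacing $u^-u$ and $v^-v$ by $u^-v^-$ and $uv$ therefore gains at least $1.96m-2.2h>h$, and it keeps the edge $xy$. □

A cell is *marked* if it contains exactly three cities, all within $1/4$ of its center, with mutual distances in $[10^{-3},1.1\cdot10^{-3}]$. These cities form a $10^{-3}$-screen. We call an edge *blocked* if the screen of a marked cell blocks it, and we put $\eta_0=10^{-8}$.

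## 3. Changing the position of a single city

For a city $w$ and different pairs $\sigma,\sigma'$ of other cities, define
$$\Phi_{w\sigma\sigma'}=\sum_{v\in\sigma'}|wv|-\sum_{v\in\sigma}|wv|.$$
If $H[w]=\sigma$ and $H'[w]=\sigma'$, then $L(H')-L(H)-\Phi_{w\sigma\sigma'}$ does not depend on the position of $w$. So near-ties are unlikely wherever the gradient of $\Phi_{w\sigma\sigma'}$ in $w$ is not small. This gradient can be small, however.

**Example (continued).** If $g,g',v,v'$ lie on a line in this order, then the cost of the swap vanishes, and so does its gradient in each of the four cities. □

Local optimality will make such situations rare enough. Let $e\in H\otimes H'$, and let $U(e)$ be the set of cities within 40 steps of an end of $e$ in the graph $H\cup H'$. For $0<\eta\le\eta_0$, we call $e$ *$\eta$-clean* for $(H,H')$ if

* no edge of $H\cup H'$ with both ends in $U(e)$ is blocked, and
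* no move on $H$ or $H'$ that involves only cities of $U(e)$ gains more than $\eta$.

By Lemma 2, all edges of $H\otimes H'$ are $\eta$-clean when $\Delta(H),\Delta(H')\le\eta$.

**Theorem 3.** *There are a set $\mathcal W$ of quadruples $(e,w,\sigma,\sigma')$ and sets of edges $\mathcal S_\eta$, $0<\eta\le\eta_0$, all determined by the positions of the cities, with the following properties.*

1. *If $e$ is $\eta$-clean for $(H,H')$, then $e\in\mathcal S_\eta$, or $(e,w,H[w],H'[w])\in\mathcal W$ for some $w$.*
2. *$\mathbb E|\mathcal S_\eta|\le Cn\eta^{5/4}$.*
3. *For each $(w,\sigma,\sigma')$, let $f_{w\sigma\sigma'}:\mathbb R\to[0,\infty)$ have integral at most 1. It may depend measurably on the positions of all cities except $w$. Then*
$$\mathbb E\sum_{(e,w,\sigma,\sigma')\in\mathcal W}f_{w\sigma\sigma'}(\Phi_{w\sigma\sigma'})\le Cn.$$

**Proof.** *Step 1: localization.* Let $R_0$ be a large constant power of two. A *frame* is a ball $B=B(z,R)$, where $z\in\mathbb Z^d\cap Q$ and $R$ is a power of two with $R_0\le R\le200\operatorname{diam}Q$. It is *active* if $R=R_0$, or if there is a $z'\in\mathbb Z^d\cap Q\cap B$ such that no cell inside $B(z',R^{1/4})$ is marked.

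If $e$ is clean, then $U(e)$ lies in an active frame. Indeed, let $\rho$ be the length of the longest edge of $H\cup H'$ inside $U(e)$. Take the least power of two $R\ge\max\{R_0,100\rho\}$, and take $z$ within $\sqrt d$ of an end of $e$. Then $U(e)\subset B(z,R)$. If $R>R_0$, then $\rho>R/200$, and we take $z'$ within $\sqrt d$ of the midpoint of the longest edge. By Lemma 1(2), the detour of that edge through any point of $B(z',R^{1/4})$ is at most $CR^{-1/2}\le\eta_0$. The edge is not blocked, so this ball contains no marked cell.

We shall use the following *summation rule*. Consider a sum of nonnegative terms over

* all active frames $B$,
* all tuples of at most 15 distinct cities in $B$, called the pattern, and
* at most three further cities in $B$, which may belong to the pattern.

Suppose that the integral of each term over the positions of the pattern in $B$ is at most $AR^C$, whatever the positions of the other cities. Then the expected sum is at most $CAn$.

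To prove this, fix $B$ and the labels of the pattern, and let $Y$ be the set of other cities. If $B$ is active and $R>R_0$, then for some $z'$ at most 15 cells inside $B(z',R^{1/4})$ are marked with respect to $Y$. This event depends only on $Y$, and by (P3) it has probability at most $CR^d\exp(-cR^{1/4})$. The further cities can be chosen in at most $(|Y\cap B|+15)^3$ ways.

Now integrate over the pattern. For $j$ cities, the density $n^{-j}$ cancels the at most $n^j$ choices of labels. By the Cauchy–Schwarz inequality in $Y$, the frame contributes at most $CAR^C\exp(-cR^{1/4})$. Summing over $R$ and over the at most $Cn$ centers proves the rule.

*Step 2: definition of the sets.* Let $B$ be an active frame of radius $R$.

A *pattern of type I* consists of triples $(w_i,\sigma_i,\sigma_i')$, $i=1,2,3$, with $\sigma_i\ne\sigma_i'$. The sets $\{w_i\}\cup\sigma_i\cup\sigma'_i$ must be pairwise disjoint subsets of $B$. We also require $G_1\ge G_2,G_3$, where $G_i=|\nabla_{w_i}\Phi_{w_i\sigma_i\sigma_i'}|$. For each such pattern and each edge $e$ inside $B$, put $(e,w_1,\sigma_1,\sigma_1')$ into $\mathcal W$.

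A *pattern of type II at level* $\xi\in(0,4R]$ consists of five distinct cities $w,a,a',q,y\in B$ with $|wa|\le|wa'|$ and
$$D(w,a,a')\le\xi,\qquad D(q,a,a')\le2\xi,\tag{4}$$
$$\min\{D(y,a,q),\,D(y,q,a),\,D(y,a,a')\}\le\zeta.\tag{5}$$
Here $s=|aa'|$ and $\zeta=20R\sqrt{\xi/s}$. Since $\xi s\le8R^2$, we have $2\xi\le\zeta/2$.

If $B$ contains such a pattern at level $\eta$, put all edges inside $B$ into $\mathcal S_\eta$. For each pattern whose level $\xi$ is an integer power of two and which has $D(w,a,a')>\xi/2$, put into $\mathcal W$ all $(e,w,\sigma,\sigma')$ with $e$ inside $B$ and $\{\sigma,\sigma'\}=\{\{a,b\},\{a',b\}\}$ for some city $b\in B\setminus\{w,a,a'\}$.

*Step 3: proof of assertion 1.* Let $B\supset U(e)$ be an active frame, and consider the component of $e$ in the graph $H\otimes H'$.

Suppose that it has at least 35 cities. Then 35 of them lie within 34 steps of an end of $e$. In $H\cup H'$, each city has at most 16 others within two steps. So three of the 35 have pairwise disjoint closed neighborhoods. Suitably numbered, they give a pattern of type I with $\sigma_i=H[w_i]$ and $\sigma_i'=H'[w_i]$, and we are done.

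Now suppose that the component has at most 34 cities. Its degrees are 2 or 4. They are not all 4, since the component would then contain all of $H$. Hence it contains a city $w$ whose two neighbor pairs are $\{a,b\}$ and $\{a',b\}$, with $a\neq a'$ and $|wa|\le|wa'|$. Note that $D(w,a,a')\le s\le2R$.

If $D(w,a,a')\le\eta$, put $\xi=\eta$. Otherwise let $\xi$ be the power of two with $\xi/2<D(w,a,a')\le\xi$. In both cases $\eta\le\xi\le4R$, and it suffices to find $q$ and $y$.

Take the tour that contains $wa'$, oriented as $b\to w\to a'$. The city $a$ is not adjacent to $w$ in this tour, so $q=a^+$ differs from $w$ and $a'$. All moves below involve only cities of $U(e)$, and so gain at most $\xi$.

The second move in (3), applied to $w\to a'$ and $a$, gives $D(q,a,a')\le2\xi$. If $a^-\ne a'$, the first move gives $D(a^-,a,q)\le2\xi$, and we take $y=a^-$.

If $a^-=a'$, the tour contains the path $b,w,a',a,q,q^+$. For $v\in\{w,q\}$, Lemma 1(1) gives
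$$|av|\,|\nu(a,v)+\nu(a,a')|\le4R\sqrt{D(v,a,a')/s}.$$
Together with (4), this implies
$$|wq|\le\big||aw|-|aq|\big|+\min\{|aw|,|aq|\}\,|\nu(a,w)-\nu(a,q)|\le\big||aw|-|aq|\big|+\zeta/2.$$

If $|aq|\le|aw|$, then $|qa'|\le|qa|+|aa'|$ yields $D(w,q,a')\le D(w,a,a')+\zeta/2$. Reinserting $q$ into $wa'$ shows that $D(a,q,q^+)\le2\xi+\zeta/2\le\zeta$, and we take $y=q^+$.

If $|aw|<|aq|$, then $D(a,w,q)\le\zeta/2$. Reinserting $w$ into $aq$ shows that $D(b,w,a')\le\xi+\zeta/2$. By the triangle inequality,
$$D(b,a,a')\le D(b,w,a')+D(w,a,a')\le\zeta,$$
and we take $y=b$.

*Step 4: proof of assertions 2 and 3.* We check the hypothesis of the summation rule. The further cities are $b$ and the ends of $e$.

For type I, we have $0<G_1\le4$ almost everywhere. Split the integral according to $\delta/2<G_1\le\delta$, for $\delta=4,2,1,\frac12,\dots$. On each part $G_2,G_3\le\delta$, and these two conditions do not involve $w_1$. By Lemma 1(4), integrating $f(\Phi)$ over $w_1$ gives at most $CR^{d-1}/\delta$.

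For $i=2,3$, choose $v_i\in\sigma_i\setminus\sigma_i'$. With the other cities fixed, $G_i\le\delta$ confines $\nu(w_i,v_i)$ to a set of diameter at most $2\delta$. So integrating over $v_i$ gives at most $CR^d\delta$. The total integral is at most $CR^C\sum_\delta\delta\le CR^C$.

For type II, the conditions on $q$ and $y$ do not involve $w$. Apply Lemma 1(3) first to $y$ and then to $q$. For fixed $a$ and $a'$, the admissible pairs $(q,y)$ have volume at most
$$CR^{2d}\sqrt\zeta\,\sqrt{\xi/s}\,(s^{-1/2}+1)\le CR^C\xi^{3/4}s^{-5/4}.\tag{6}$$
At level $\eta$, the admissible $w$ have volume at most $CR^d\sqrt{\eta/s}$. The product with (6) is at most $CR^C\eta^{5/4}s^{-7/4}$. Since $d\ge2$, the function $s^{-7/4}$ is locally integrable in $a'$. This proves assertion 2.

For the patterns that contribute to $\mathcal W$, we have $\Phi=\pm(|wa'|-|wa|)$ and
$$|\nabla_w\Phi|^2=\frac{s^2-(|wa'|-|wa|)^2}{|wa||wa'|}\ge\frac{s\,D(w,a,a')}{4R^2}\ge\frac{s\xi}{8R^2}.$$
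We integrate over $w$ first. Lemma 1(4) gives at most $CR^d(s\xi)^{-1/2}$, uniformly in all other positions. The product with (6) is at most $CR^C\xi^{1/4}s^{-7/4}$. Integrating over $a'$ and $a$, and summing over the powers of two $\xi\le4R$, gives at most $CR^C$. This proves assertion 3. □

## 4. Counting near-optimal tours

### 4.1. Independent swaps

**Example (continued).** Suppose that the optimal tour has $m$ disjoint swaps with costs $1/n,2/n,\dots,m/n$. They generate $2^m$ tours with excess at most $m^2/n$. This suggests the order $\sqrt{nt}$ for $\log N(t)$. □

To obtain such swaps, we construct a configuration that forces one, whatever the rest of the instance looks like.

**Lemma 4.** *For $0<\lambda\le1$, let $J(\lambda)$ be the largest number of vertex-disjoint paths $g,v,v',g'$ in $H_{(1)}$ whose swaps each cost at most $\lambda$. Then $\mathbb EJ(\lambda)\ge cn\lambda$. If $\lambda\ge1/n$, then $\mathbb P(J(\lambda)<cn\lambda)\le\exp(-cn\lambda)$.*

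**Proof.** Put $\alpha=10^{-10}$ and $h=\alpha/1000$. Take a maximal $\alpha$-separated subset of the unit sphere. Replace each of its points by the vertices of an equilateral triangle of side $1.05h$ centered there. Perturb the resulting set $W$ very slightly, so that no segment between two of its points contains $0$.

Choose orthonormal vectors $\nu_1,\nu_2$ with $\nu_1$ parallel to no point of $W$. For a small constant $\varepsilon$, the *core* consists of
$$g=-\varepsilon\nu_1,\qquad g'=\varepsilon\nu_1,\qquad v=\varepsilon^2\nu_2,\qquad v'=-\varepsilon^2\nu_2.$$
Suppose that $B(0,2)$ contains exactly $|W|+4$ cities, one within $\varepsilon^3$ of each of these points. We give the cities the same names. We claim that, for small $\varepsilon$, the optimal tour contains the path $g,v,v',g'$ or the path $g,v',v,g'$. In the proof of this claim, constants do not depend on $\varepsilon$.

First, a segment from a core city to a point outside $B(0,2)$ crosses the unit sphere within $2\alpha$ of all three cities of some triangle. This triangle is an $h$-screen, and by Lemma 1(2) the detours are at most $32\alpha^2<10^{-5}h$. By Lemma 2, every edge of the optimal tour that leaves the core ends in $W$.

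Second, the core is visited in one stretch. Otherwise, delete one stretch and join its neighbors $p,q\in W$. This saves at least $D(p,0,q)-O(\varepsilon)\ge c$. Inserting the deleted cities beside a city of another stretch costs only $O(\varepsilon)$, a contradiction.

Third, let the stretch run from $p\in W$ to $q\in W$. By symmetry we may assume that $g$ comes before $g'$. By the choice of $\nu_1$, we have $D(p,u,g)\ge c\varepsilon$ and $D(g',u,q)\ge c\varepsilon$ for $u\in\{v,v'\}$. If $v$ or $v'$ is not between $g$ and $g'$, the path from $p$ to $q$ therefore has length at least $|pg|+|gg'|+|g'q|+c\varepsilon$. The path $p,g,v,v',g',q$ has length $|pg|+|gg'|+|g'q|+O(\varepsilon^2)$, which is smaller. This proves the claim.

Fix such an $\varepsilon$. The cost of the swap is the modulus of $|gv'|+|vg'|-|gv|-|v'g'|$. This smooth function vanishes at the unperturbed configuration, and its gradient there is nonzero. So the admissible configurations with cost at most $\lambda$ have volume at least $c\lambda$.

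Scale the construction so that $B(0,2)$ is inscribed in a cell. By (P3), at least $cn$ cells contain exactly $|W|+4$ cities, except with probability $C\exp(-cn)$. Given the numbers of cities in the cells, these cells contain a swap of cost at most $\lambda$ of the above kind independently, each with probability at least $c\lambda$. The first assertion follows, and the second follows from Chernoff's bound after decreasing $c$. □

### 4.2. Entropy at low temperature

For $T>0$, the *Gibbs distribution* is
$$\mu(H)=\frac{\exp(-\Delta(H)/T)}{Z(T)},\qquad Z(T)=\sum_H\exp(-\Delta(H)/T).$$
Brackets $\langle\cdot\rangle$ denote averages over independent samples $H,H'$ from $\mu$, with the cities fixed. The entropy of $\mu$ is
$$S=\log Z(T)+\langle\Delta\rangle/T,\tag{7}$$
and both terms are nonnegative.

**Theorem 5.** *There is a constant $T_0=T_0(d)>0$ such that, for $0<T\le T_0$, each of the ratios*
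$$\frac{\mathbb ES}{nT},\qquad\frac{\mathbb E\langle\Delta\rangle}{nT^2},\qquad\frac{\mathbb E\langle|H\setminus H'|\rangle}{nT}$$
*lies between $c$ and $C$.*

**Proof.** We first show that $\mathbb E\langle L\rangle\le Cn$ for $T\le1$. Put $Z'=\sum_H\exp(-L(H)/2)$. Dropping one edge of a tour and integrating along the remaining path gives $\mathbb EZ'\le(n-1)!\,(C/n)^{n-1}\le C^n$. Jensen's inequality gives $S\le\langle L\rangle/2+\log Z'$, and (7) gives $\langle\Delta\rangle\le S$. Hence $\langle L\rangle\le2L(H_{(1)})+2\log Z'$, and (P1) proves the claim.

Put $\eta=T^{4/5}$, which is at most $\eta_0$ when $T_0$ is small. Let $p_e=\mu(e\in H)$, and write $p_e(1-p_e)=g_e+b_e$. Here $g_e$ is the probability that $e\in H\setminus H'$ and $e$ is $\eta$-clean, and $b_e$ is the probability that $e\in H\setminus H'$ and $e$ is not.

*Clean edges.* For each $(w,\sigma,\sigma')$ we have
$$\frac{\mu(H[w]=\sigma)}{\mu(H[w]=\sigma')}=\exp\Big(\frac{\Phi_{w\sigma\sigma'}-\kappa_{w\sigma\sigma'}}{T}\Big),$$
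where $\kappa_{w\sigma\sigma'}$ does not depend on the position of $w$. The product of two probabilities is at most the smaller divided by the larger. So Theorem 3(1) gives
$$\sum_e\sqrt{g_e}\le|\mathcal S_\eta|+\sum_{\mathcal W}\exp\Big(-\frac{|\Phi_{w\sigma\sigma'}-\kappa_{w\sigma\sigma'}|}{2T}\Big).$$
The function $\varphi\mapsto\exp(-|\varphi-\kappa|/(2T))$ has integral $4T$, and $\eta^{5/4}=T$. Hence Theorem 3 yields
$$\mathbb E\sum_e\sqrt{g_e}\le CnT.\tag{8}$$

*Other edges.* Put $\rho_0=T^{-4}$ and $\rho_1=T^{-8d-8}$. Call a city *defective* in $H$ if it is an end of an edge of $H$ longer than $\rho_1$, or if it is involved in a move that gains more than $\eta$ and removes only edges of length at most $\rho_1$.

Such a move is specified by at most five cities, all within $6\rho_1$ of each other. A specified move acts injectively on the tours to which it applies, and multiplies their probabilities by more than $\exp(\eta/T)$. So it applies to $H$ with probability at most $\exp(-\eta/T)$. By (P2), the expected number of defective cities is at most
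$$2\,\mathbb E\langle L\rangle/\rho_1+Cn\rho_1^{4d}\exp(-T^{-1/5})\le Cn/\rho_1.$$

Call a city *bad* if it is an end of an edge of $H\cup H'$ longer than $\rho_0$, or lies within distance $\rho_0+1$ of a city that is defective in $H$ or $H'$. Let $n_u$ be the number of cities within $\rho_0+1$ of $u$. By (P2), $\mathbb E\sum_un_u^2\le Cn\rho_0^{2d}$. By the Cauchy–Schwarz inequality, the expected number of bad cities is at most
$$Cn/\rho_0+(Cn/\rho_1)^{1/2}(Cn\rho_0^{2d})^{1/2}\le CnT^4.$$

If $U(e)$ contains no bad city, then $e$ is clean. Indeed, a move inside $U(e)$ with gain above $\eta$ would make its cities defective. Suppose next that an edge $xy$ of $H\cup H'$ inside $U(e)$ were blocked. Its screen lies within $\rho_0+1$ of $x$, so the cities of the screen are not defective, and their tour edges have length at most $\rho_1$. The move of Lemma 2 would then make one of them defective, a contradiction.

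Each city lies in $U(e)$ for boundedly many $e\in H\setminus H'$. Therefore
$$\mathbb E\sum_eb_e\le CnT^4.\tag{9}$$

*Upper bounds.* Let $\chi(x)=x-x\log x$, which is increasing, concave and subadditive on $[0,1]$. An indicator with mean $p$ has entropy at most $2\chi(p(1-p))$. By subadditivity of entropy,
$$S\le2\sum_e\chi(g_e)+2\sum_e\chi(b_e).$$
We have $\chi(x)\le Cx^{3/4}$, and $\chi(x)\le\theta+x\log(1/\theta)$ for every $\theta>0$. Apply the second inequality to $b_e$, with $\theta_e=T^2(1+|e|)^{-d-1}$. By (P2), $\mathbb E\sum_e\theta_e\le CnT^2$. Moreover, since $b_e\le p_e$,
$$\sum_eb_e\log(1+|e|)\le\sum_eb_e\sqrt{|e|}\le\Big(\sum_eb_e\Big)^{1/2}\langle L\rangle^{1/2}.$$
With (9), these estimates give
$$\mathbb ES\le C\,\mathbb E\sum_eg_e^{3/4}+CnT^2.\tag{10}$$
Now (8) gives $\mathbb ES\le CnT$, and (7) gives $\mathbb E\langle\Delta\rangle\le CnT^2$. Since $\langle|H\setminus H'|\rangle=\sum_e(g_e+b_e)$, the third upper bound follows from (8) and (9).

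*Lower bounds.* Disjoint swaps can be made in any combination, and their costs add. So $Z(T)\ge(1+\exp(-1))^{J(T)}$, and Lemma 4 gives $\mathbb ES\ge\mathbb E\log Z(T)\ge cnT$.

For $A>1$, Jensen's inequality gives
$$(A-1)\langle\Delta\rangle/T\ge\log Z(T)-\log Z(T/A).$$
The right side has expectation at least $cnT-CnT/A$. A large constant $A$ yields $\mathbb E\langle\Delta\rangle\ge cnT^2$.

Finally, for small $T_0$, (10) gives $\mathbb E\sum g_e^{3/4}\ge cnT$. By the Cauchy–Schwarz inequality, the left side is at most $(\mathbb E\sum g_e)^{1/2}(\mathbb E\sum\sqrt{g_e})^{1/2}$. With (8), this gives $\mathbb E\sum g_e\ge cnT$. □

### 4.3. The length of the $k$th best tour

We can now prove the main result.

**Theorem 6.** *For $0<t\le n$, we have $\mathbb E\log N(t)\le C\sqrt{nt}$. For $1/n\le t\le n$,*
$$\mathbb P\big(\log N(t)<c\sqrt{nt}\big)\le\exp(-c\sqrt{nt}).$$
*In particular, for $1/n\le t\le n$,*
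$$c\sqrt{nt}\le\mathbb E\log N(t)\le C\sqrt{nt}\qquad\text{and}\qquad\log N(t)\asymp_P\sqrt{nt}.$$

**Proof.** By (7), $\log N(t)\le t/T+\log Z(T)\le t/T+S$. Apply Theorem 5 with $T=T_0\sqrt{t/n}$.

For the lower bound, put $\lambda=\sqrt{t/n}$, so that $n\lambda=\sqrt{nt}\ge1$. Any $\lfloor n\lambda\rfloor$ swaps of cost at most $\lambda$ have total cost at most $t$. Hence $\log_2N(t)\ge\min\{J(\lambda),\lfloor n\lambda\rfloor\}$, and Lemma 4 applies. □

**Corollary 7.** *There is a constant $c>0$ such that $L_k\asymp_P(\log k)^2/n$ for $2\le k\le\exp(cn)$.*

**Proof.** We have $L_k\le t$ if and only if $N(t)\ge k$. For $t=(\log k)^2/(Kn)$, Theorem 6 and Markov's inequality give $\mathbb P(L_k\le t)\le C/\sqrt K$.

Now let $c$ be the constant in the tail bound of Theorem 6, and put $t=\min\{K(\log k)^2/n,\,n\}$. For large $K$ we have $t\ge1/n$ and $c\sqrt{nt}\ge\log k$. So $\mathbb P(L_k>t)\le\exp(-c\sqrt{nt})$, which is small when $K$ and $n$ are large. □

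## 5. Perturbing one edge length

To find the number of tolerances obtained from the $k$ best tours, we also need to know how the tolerances are distributed.

**Theorem 8.** *The following assertions hold.*

1. *$\mathbb EM(t)\le Cn\max\{t,t^d\}$ for all $t>0$. In particular, $\mathbb P(L_2\le t)\le Cnt$.*
2. *For $1/n\le t\le n^{1/d}$, we have $M(t)\ge cn\max\{t,t^d\}$ with probability at least $1-\exp(-cn\min\{t,1\})$.*
3. *With probability tending to one, $cn^{1/d}\le\max_e\tau(e)\le Cn^{1/d}$.*

**Proof.** We begin with two estimates. Reinserting $x$ next to $y$ shows that $\tau(xy)\le2|xy|$ for $xy\notin H_{(1)}$. For $xy\in H_{(1)}$, reinserting $x$ away from $y$ shows that $\tau(xy)\le2\operatorname{diam}Q$.

In the other direction, we claim that for given positions of $x$ and $y$,
$$\mathbb P\big(\tau(xy)<c|xy|\big)\le C\exp(-c|xy|).\tag{11}$$
Let $\rho$ be a large constant. For $1\le j\le|xy|/\rho-1$, choose a cell lying within $2\sqrt d$ of the point of the segment $xy$ at distance $j\rho$ from $x$.

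Take any tour containing $xy$, and process the marked cells among the chosen ones in order of increasing $j$. At each stage the tour contains an edge $x'y$, where $x'$ is $x$ or lies in an earlier cell. By Lemma 1(2), the next marked cell blocks $x'y$. Lemma 2 shortens the tour by more than $\eta_0$ and preserves the stated property. Thus $\tau(xy)$ is at least $\eta_0$ times the number of chosen cells that are marked, and (P3) gives (11).

(1) Let $t\le\eta_0$ and $\tau(e)\le t$, and let $H$ attain the minimum in formula (1). Then $e$ is $t$-clean for $(H_{(1)},H)$. So $e\in\mathcal S_t$, or $(e,w,\sigma,\sigma')\in\mathcal W$ with $\sigma=H_{(1)}[w]$ and $\sigma'=H[w]$.

In the second case, the shortest tour with neighbor pair $\sigma'$ at $w$ exceeds the shortest with pair $\sigma$ by an amount in $[0,t]$. This amount has the form $\Phi_{w\sigma\sigma'}-\kappa_{w\sigma\sigma'}$, where $\kappa_{w\sigma\sigma'}$ does not depend on the position of $w$. Apply Theorem 3 to the indicators of the intervals $[\kappa,\kappa+t]$, divided by $t$. This gives $\mathbb EM(t)\le Cn(t^{5/4}+t)$.

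For $t>\eta_0$, an edge with $\tau(e)\le t$ satisfies $|e|\le t/c$ or $\tau(e)<c|e|$. By (P2) and (11), the expected number of such edges is at most $Cnt^d+Cn$. Finally, $L_2\le t$ implies $M(t)\ge1$.

(2) For $t$ below any fixed constant, use $M(t)\ge J(\min\{t,1\})$ and Lemma 4. For larger $t$, divide $Q$ into at most $Cn/t^d$ cubes of diameter at most $t/2$. By convexity, at least $cnt^d-n/2$ pairs of cities share a cube. All of these pairs outside $H_{(1)}$ have tolerance at most $t$. So $M(t)\ge cnt^d-3n/2$, which suffices once $t$ exceeds a large constant.

(3) The upper bound was shown above. With probability tending to one, some edge has length at least $n^{1/d}/2$. By (11) and a union bound, with probability tending to one all such edges have $\tau(e)\ge c|e|$. □

**Corollary 9.** *The number $m_k$ of tolerances obtained from the $k$ best tours satisfies*
$$m_k\asymp_P\begin{cases}(\log k)^2&\text{if }\ \log2\le\log k\le\sqrt n,\\[2pt](\log k)^{2d}/n^{d-1}&\text{if }\ \sqrt n\le\log k\le n^{(d+1)/(2d)}.\end{cases}$$
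*Moreover, $\log k^*\asymp_Pn^{(d+1)/(2d)}$.*

**Proof.** Put $t=(\log k)^2/n$. By Corollary 7, $M(t/K)\le m_k\le M(Kt)$ with probability close to one when $K$ is large. The upper bound follows from Theorem 8(1) and Markov's inequality. The lower bound follows from Theorem 8(2) when $nt/K$ is large, and from $m_k\ge4$ for the remaining bounded values of $k$. Since $k^*=N(\max_e\tau(e))$, the last assertion follows from Theorems 8(3) and 6. □

In the plane, therefore, $\log k^*$ has order $n^{3/4}$. The worst-case order for general length vectors is $n\log n$ [13, Theorem 6].

## 6. Perturbing all edge lengths

Formula (2) gives $L_2/(2n)\le r\le L_2/4$, which leaves a factor of order $n$ undetermined. The next theorem shows that the upper estimate has the correct order.

**Theorem 10.** *For all $\varepsilon>0$, we have $\mathbb P(r\le\varepsilon)\le Cn\varepsilon$. Consequently $r\asymp_P1/n$.*

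**Proof.** We may assume that $4n\varepsilon\le\eta_0$. Suppose that $r\le\varepsilon$, and let $H$ attain the minimum in (2). Put $\ell=|H\otimes H_{(1)}|$, and choose $j$ with $2^{j-1}<\ell\le2^j$, so that $2^j\le4n$. Then $\Delta(H)\le2^j\varepsilon\le\eta_0$. Hence all $\ell$ edges of $H\otimes H_{(1)}$ are $2^j\varepsilon$-clean.

If at least half of them lie in $\mathcal S_{2^j\varepsilon}$, that set has more than $2^{j-2}$ elements. By Theorem 3(2), the probability that this happens for some $j$ is at most
$$\sum_{j:\,1\le 2^j\le4n}Cn\,(2^j\varepsilon)^{5/4}\,2^{-j}\le Cn\varepsilon.$$
Otherwise $\mathcal W$ contains at least $\ell/2$ quadruples of the form $(e,w,H_{(1)}[w],H[w])$. We construct test functions that give each of them weight at least $1/\ell$.

For any $(w,\sigma,\sigma')$, let $H_\sigma$ be the shortest tour with neighbor pair $\sigma$ at $w$. It does not depend on the position of $w$. For each tour $F$ with $F[w]=\sigma'$, write $L(F)-L(H_\sigma)=\Phi_{w\sigma\sigma'}+\gamma_F$. The number $\gamma_F$ does not depend on the position of $w$ either. The function
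$$\psi(\varphi)=\min_{F:\,F[w]=\sigma'}\frac{\varphi+\gamma_F}{|F\otimes H_\sigma|}$$
is an increasing, concave, piecewise linear bijection of $\mathbb R$. Let $f_{w\sigma\sigma'}$ be its left derivative on $\{0\le\psi\le\varepsilon\}$, and zero elsewhere. Then $\int f_{w\sigma\sigma'}=\varepsilon$.

For the quadruples found above, $H_\sigma=H_{(1)}$ and $\psi(\Phi_{w\sigma\sigma'})=r$, and the minimum is attained at $F=H$. The left derivative of a minimum of linear functions is the largest slope among those attaining it. So $f_{w\sigma\sigma'}(\Phi_{w\sigma\sigma'})\ge1/\ell$ for these quadruples, and the sum over $\mathcal W$ is at least $1/2$. By Theorem 3(3) and Markov's inequality, this has probability at most $Cn\varepsilon$.

The second assertion follows from $r\le L_2/4$ and Corollary 7. □

**Corollary 11.** *For $2\le k\le\exp(cn)$,*
$$r_k^+\asymp_P\frac1n\qquad\text{and}\qquad r_k^-\asymp_P\frac1n\min\Big\{1,\frac{(\log k)^2}{n}\Big\}.$$
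*If $k^\circ$ is the least $k$ with $r_k^-=r_k^+$, then $\log k^\circ\asymp_P\sqrt n$.*

**Proof.** Since $r\le r_k^+\le L_2/4$, the first two assertions follow from Theorem 10 and Corollary 7.

If $r_k^-=r_k^+$, then $L_k\ge2nr$. Conversely, a tour attaining (2) has excess at most $2nr$. So if $L_k\ge2nr$, this tour is among the $k$ best, and both bounds equal $r$. Hence $N(2nr)\le k^\circ\le N(2nr)+1$. As $2nr\asymp_P1$ and $N$ is monotone, Theorem 6 completes the proof. □

Thus two tours already give an upper bound of the correct order. With polynomially many tours, the lower bound is still too small by a factor of order at least $n/(\log n)^2$. This asymmetry is of the kind observed in [13], where subsets of the edges of the optimal tour were perturbed.

## 7. Summary and conclusions

For uniform random cities in a fixed dimension $d\ge2$, we have shown that $\log N(t)$ has order $\sqrt{nt}$ throughout the range $1/n\le t\le n$. Independent swaps of neighboring cities already produce this many tours. The isolation theorem shows that all other rearrangements together change only the constant in the exponent. From this we obtained the orders of the gaps $L_k$, of the number of tolerances given by the $k$ best tours, and of the stability radius and its two bounds.

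The estimates hold up to constant factors, in expectation or in probability as stated. We have not shown that $\log N(t)/\sqrt{nt}$ converges when $1/n\ll t\ll n$, or that $nL_2$ has a limit law. The results on $m_k$, $k^*$ and $k^\circ$ concern the rules of [13]. They are not complexity lower bounds for other ways of computing tolerances or the radius.
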